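# Sharp Large Deviations and Ewens–Pitman Gibbs Limits for Gaussian Threshold Models with Arbitrarily Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive sharp asymptotics for the probability of a large loss in Gaussian threshold models whose $n$ obligors have different factor loadings. The number of factors is unrestricted. We assume bounded thresholds, positive lower bounds on the pairwise correlations and idiosyncratic variances, light-tailed nonlattice losses, and a loss level above the mean loss under complete default. For every such model, the correction to the Bahadur–Rao formula is asymptotic to a single Gaussian orthant probability. For $n^{o(1)}$ polynomially large sectors with uniformly nondegenerate covariance, it reduces to an orthant probability of the sector factors times a product of Gamma functions. The range $n^{o(1)}$ is optimal.

Given a large loss, the number of surviving obligors is tight. Suppose that the losses are identically distributed and that the sectors are nondegenerate and permuted transitively by the symmetries of the model. Then, for any number of sectors, the number of survivors is asymptotically negative binomial and their partition into sectors obeys the Ewens–Pitman sampling formula. When the common factors form a fixed nondegenerate continuous Gaussian field, the survivors are asymptotically a sample from a Dirichlet process based on the equilibrium measure.

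## 1 Introduction

In a threshold model, a component fails when a latent score crosses a barrier, and the scores are coupled through common factors. The Gaussian version is the standard description of portfolio credit risk (Vasicek, 2002). In practice, different obligors are exposed to different factors, and the number of factors is large. We ask how this structure affects the probability of a large loss, and what the portfolio looks like when such a loss occurs.

We divide $n$ obligors into sectors $I_1,\dots,I_k$, where $k=k_n\le n$. For $i\in I_j$, set
$$
Y_i=\mathbf a_j\cdot Z+b_j\epsilon_i,\qquad X_i=\mathbf 1_{\{Y_i\le v_j\}},\qquad L_n=\sum_{i=1}^nU_iX_i. \tag{1.1}
$$
Here $Z$ is a standard Gaussian vector of any dimension, the $\epsilon_i$ are independent standard Gaussians, and $U_i$ is the loss given default. The choice $k=n$ gives every obligor its own loadings.

Our starting point is the work of Deng, Vidyashankar and Collamore (2025). They study sharp asymptotics of $\mathbf P(L_n\ge nx)$ for $x>\mathbf E U$, for several classes of factor distributions, together with Gibbs conditioning on blocks of $o(n)$ obligors. Their number of factors may diverge, but all obligors share one loading vector, so the factors act through one scalar. They identify portfolios with several types as the next problem.

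For different loadings and a fixed number of factors, Glasserman, Kang and Shahabuddin (2007) proved logarithmic limits in related regimes. Dembo, Deuschel and Duffie (2004) gave sharp estimates conditionally on the factors. Levels just below the mean loss under complete default are treated by Lucas et al. (2003) and by Collamore, de Silva and Vidyashankar (2022).

Let $B_n$ be the Bahadur–Rao approximation to $\mathbf P(\sum_iU_i\ge nx)$. Conditioning on the defaults expresses $\mathbf P(L_n\ge nx)/B_n$ through the generating function of the survivors. That step is elementary. The difficulty is to evaluate this function, which is an integral in up to $n$ dimensions with an integrand that is not log-concave.

Under uniformly positive correlations and the other standing assumptions of Section 2.1, we show that it is asymptotic to one Gaussian orthant probability (Theorem 2.1). With $n^{o(1)}$ large, nondegenerate sectors, we obtain
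$$
\mathbf P(L_n\ge nx)\sim B_n\,\Omega_n\prod_{j=1}^{k}\Gamma(1+\gamma_j^*)\,(1-s_j)^{-\gamma_j^*}
$$
(Theorem 2.2). Here $\Omega_n$ is an orthant probability of the sector factors, the $\gamma_j^*$ are its normalized logarithmic derivatives, and $s_j$ is determined by the losses. For one sector, this corrects the constant in the Gaussian case of Deng et al. (2025); see Remark 2.1.

Our main finding concerns Gibbs conditioning for the whole portfolio. In the one-factor model, a block of size $o(n)$ sees only defaults. The full portfolio, however, contains a tight, nondegenerate number of survivors, and they carry the effect of the dependence.

For nondegenerate portfolios with a transitive symmetry and identically distributed losses, we prove that the number of survivors is asymptotically negative binomial. Their partition into sectors follows the two-parameter sampling formula of Ewens (1972) and Pitman (1995) (Theorem 2.5). The covariance need not have low rank, a hierarchical form, or any mixing property. It enters the limit through only two numbers. For an equicorrelated model we compute both numbers and find a transition at a critical power of $n$ sectors (Proposition 2.1). Clusters of survivors form even when the model has no sectors (Theorem 2.6).

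The proofs rest on three observations.

1. Prescribing the survivors is a convex constraint on the Gaussian variables. This gives variance bounds that do not depend on the dimension.
2. Discarding a fixed random fraction of the obligors raises the probability of complete default by at most a bounded factor. This carries the variance bounds over to the nonconvex event of a large loss.
3. Gaussian integration by parts then gives a recursion for the survivor counts, and this recursion is the seating rule of the Chinese restaurant process.

Several of these ideas have precedents. The role of capacity in high Gaussian minima is due to Adler, Moldavskaya and Samorodnitsky (2014), with exact asymptotics in Chakrabarty and Samorodnitsky (2018) and Dębicki, Hashorva and Novikov (2026). Closest to our method, Hashorva and Novikov (2026) use log-concavity and integration by parts to find the overshoot and location of a high minimum of a fixed Gaussian process. Combining integration by parts with concentration is the idea behind the identities of Ghirlanda and Guerra (1998).

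Poisson–Dirichlet laws are classical for the hierarchical models of Derrida (1985); see Ruelle (1987). Pitman and Yor (1997) showed that a polynomial tilt produces the second parameter. Theorem 2.6 was suggested by the multiplicative quasi-invariance of the gamma process (Tsilevich, Vershik and Yor, 2001).

Section 2 states the results. Section 3 develops the dimension-free estimates, Section 4 proves the theorems, and Section 5 discusses their scope. Two technical lemmas are proved in the appendices.

## 2 Main Results

### 2.1 Model description and assumptions

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\bar\Phi=1-\Phi,\qquad r=\varphi/\bar\Phi,\qquad u=\sqrt{2\log n}.$$
Write $(y)_l=y(y+1)\cdots(y+l-1)$. The law $\mathrm{NB}(\gamma,s)$ gives mass $(1-s)^\gamma(\gamma)_d\,s^d/d!$ to $d\ge0$. All parameters, including $x$, may depend on $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

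In (1.1), let $n_j=|I_j|$ and $V_j=(v_j-\mathbf a_j\cdot Z)/b_j$. Denote the mean and covariance of $V$ by $\mu$ and $\Sigma$. A quantity attached to a sector is also attached to its obligors, so that $V_i$ means $V_j$ when $i\in I_j$. The set of survivors and the sector counts are
$$S=\{i:\epsilon_i>V_i\},\qquad N_j=|S\cap I_j|,\qquad N=(N_1,\dots,N_k).$$

Fix $K\ge1$. *The following three conditions are assumed throughout.*

**(A1)** $|\mu_j|\le K$ and $K^{-1}\le\Sigma_{jl}\le K$ for all $j,l$.

**(L1)** The $U_i\ge0$ are independent of each other and of $(Z,\epsilon)$, and are identically distributed within sectors. For a fixed $\theta_0>0$, the functions $\lambda_i(\theta)=\mathbf Ee^{\theta U_i}$ satisfy $\lambda_i(\theta_0)\le K$. For every $\delta\in(0,1)$,
$$\sup_{n,i}\ \sup_{\delta\le|\omega|\le1/\delta}|\mathbf Ee^{\mathrm i\omega U_i}|<1.$$

**(L2)** With $\Lambda_i=\log\lambda_i$, the equation $\sum_i\Lambda_i'(\theta)=nx$ has a root $\theta_n$ in a fixed compact subset of $(0,\theta_0)$.

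When the $Y_i$ have unit variance, (A1) says that the thresholds are bounded and that the $b_j$ and the correlations $\mathbf a_j\cdot\mathbf a_l$ are bounded below by a positive constant. The Bahadur–Rao term (Bahadur and Ranga Rao, 1960) is
$$
B_n=\frac{e^{-n\theta_nx}\prod_i\lambda_i(\theta_n)}{\theta_n\sigma_n\sqrt{2\pi n}},\qquad \sigma_n^2=\frac1n\sum_i\Lambda_i''(\theta_n).
$$
Set $s_j=1/\lambda_j(\theta_n)$. Since $\mathbf EU_i\ge1-|\mathbf Ee^{\mathrm iU_i}|\ge c$, there is a constant $s_*<1$ with $K^{-1}\le s_j\le s_*$. The number $1-s_j$ is the constant $C_x$ of Deng et al. (2025).

Some results use one or more of the following conditions.

**(A2)** *(Nondegenerate sectors.)* The smallest eigenvalue of $\Sigma$ is at least $K^{-1}$.

**(B)** *(Subpolynomially many large sectors.)* $\log k_n=o(\log n)$ and $\min_jn_j\ge n^{1/K}$.

**(S)** *(Symmetry.)* The permutations of the sectors that preserve $(n_j)$, $\mu$ and $\Sigma$ act transitively.

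Condition (A2) holds when each sector has a factor of its own with variance bounded below. Condition (S) covers, for example, equal sectors indexed by any finite group, with $V$ stationary.

### 2.2 Sharp large deviations

For $h\in\mathbb R^k$, let
$$\Pi_n(h)=\mathbf P(\epsilon_i\le V_i+h_i\text{ for all }i),\qquad \pi_n=\Pi_n(0).$$
Thus $\pi_n$ is the probability of complete default. With $e_j$ the $j$th unit vector, define
$$
\gamma_j=\frac{\mathbf P(N=e_j)}{\pi_n},\qquad \bar\gamma_n=\sum_j\gamma_j,\qquad \tau_j=\mathbf E[r(V_j)\mid N=e_j].
$$
Proposition 3.1 shows that $\tau_j\asymp u$ and $\bar\gamma_n\asymp1$. Our first theorem needs only the standing assumptions.

**Theorem 2.1.** *Let $h_j=-\tau_j^{-1}\log(1-s_j)$. Then, for any $k_n\le n$,*
$$\mathbf P(L_n\ge nx)\sim B_n\,\Pi_n(h).$$
*Moreover, $\mathbf P(L_n\ge nx)\asymp B_n\pi_n$ and $n^{-C}\le\pi_n\le n^{-c}$ for large $n$.*

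Under (A2) and (B), the idiosyncratic variables can be integrated out. Define $\mathbf u=(u_j)$ by $n_j\bar\Phi(u_j)=1$, and put
$$
\Omega_n(y)=\mathbf P(V_j\ge y_j\text{ for all }j),\qquad \gamma_j^*=-u_j^{-1}\,\partial_j\log\Omega_n(\mathbf u).
$$
Let $1/\mathrm{Cap}_n$ be the minimum of $w^{\mathsf T}\Sigma w$ over probability vectors $w$. The *equilibrium measure* $g$ is $\mathrm{Cap}_n$ times the minimizer. The optimality conditions give
$$\Sigma g\ge\mathbf 1,\qquad g^{\mathsf T}\Sigma g=\sum_jg_j=\mathrm{Cap}_n\in[K^{-1},K].$$

**Theorem 2.2.** *Assume (A2) and (B). Then*
$$
\mathbf P(L_n\ge nx)\sim B_n\,\Omega_n(\mathbf u)\prod_{j=1}^k\Gamma(1+\gamma_j^*)\,(1-s_j)^{-\gamma_j^*}. \tag{2.1}
$$
*If in addition $\min_jn_j=n^{1-o(1)}$, then*
$$\Omega_n(\mathbf u)=n^{-\mathrm{Cap}_n+o(1)},\qquad \sum_j\gamma_j^*=\mathrm{Cap}_n+o(1),\qquad \sum_j(\gamma_j^*-g_j)^2\to0.$$

**Remark 2.1.** Suppose that $k,\mu,\Sigma$ are fixed, that $n_j\asymp n$, and that $\Sigma^{-1}\mathbf 1$ has positive entries, so that $g=\Sigma^{-1}\mathbf 1$. Let $f_V$ be the density of $V$. Rescaling the integral defining $\Omega_n(\mathbf u)$ by $u$ gives $\Omega_n(\mathbf u)\sim f_V(\mathbf u)/\prod_j(ug_j)$. Hence
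$$\mathbf P(L_n\ge nx)\sim B_n\,u^{-k}f_V(\mathbf u)\prod_j\Gamma(g_j)(1-s_j)^{-g_j}.$$

For $k=1$ and $\gamma=1/\Sigma_{11}$, the last factor equals $\int_{\mathbb R}\exp(-\gamma y-C_xe^{-y})\,dy$. Section 4.1 of Deng et al. (2025) uses a Gaussian approximation at the maximum of this integrand. That replaces $\Gamma(\gamma)$ by Stirling's expression $\sqrt{2\pi/\gamma}\,(\gamma/e)^\gamma$. Since $\gamma$ stays bounded, the Gaussian case of their Theorem 2.1 must be corrected by the ratio of these two numbers.

Under symmetry, the dependence on the losses is explicit for any number of sectors.

**Theorem 2.3.** *Assume (S), and let the losses be identically distributed, so that $s_j=s$ for all $j$. Then, for any $k_n\le n$,*
$$\mathbf P(L_n\ge nx)\sim B_n\,\pi_n\,(1-s)^{-\bar\gamma_n}.$$

**Remark 2.2 (Vector-valued losses).** Group the sectors into a fixed number of books, each with at least $n/K$ obligors and each with its own loss level satisfying (L2). Theorems 2.1 and 2.2 also hold for the event that every book exceeds its level. One replaces $B_n$ by the product of the terms for the books, and computes $s_j$ from the tilt of the book containing sector $j$. The only change in the proof is to apply Lemma 4.1 to each book.

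### 2.3 Gibbs conditioning in total variation

Write $\mathbf P_n^x=\mathbf P(\,\cdot\mid L_n\ge nx)$, and let $\tilde P_i$ be the law of $U_i$ exponentially tilted by $\theta_n$. Under (A2), set
$$
\zeta=\Sigma^{-1}(V-\mu),\qquad \alpha_j=-\frac{\mathbf E[\zeta_j\mid N=e_j]}{\tau_j},\qquad w_\alpha(l)=\frac{(1-\alpha)_{l-1}}{l!}\quad(l\ge1).
$$

**Theorem 2.4.** *Let $k_n\le n$ be arbitrary.*

1. *Under $\mathbf P_n^x$, the number $|S|$ is tight, and $\liminf_n\mathbf P_n^x(S\ne\emptyset)>0$. For deterministic sets $I$ with $|I|=o(n)$, and for each $d$,*
$$\max_{|F|\le d}\Big\|\mathcal L\big((U_i)_{i\in I\setminus F}\mid S=F,\ L_n\ge nx\big)-\bigotimes_{i\in I\setminus F}\tilde P_i\Big\|_{\rm TV}\to0.$$

2. *Assume (A2). Then $-C\le\alpha_j\le1$. Form $N^\circ$ from $N$ by keeping the set $J=\{j:N_j\ge1\}$ and redrawing the counts for $j\in J$ independently, with probabilities proportional to $w_{\alpha_j}(l)s_j^l$, $l\ge1$. Under $\mathbf P_n^x$, the total variation distance between the laws of $N$ and $N^\circ$ tends to zero.*

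Let $A_l$ be the number of sectors with exactly $l$ survivors, and call $A=(A_l)_{l\ge1}$ the *profile* of $N$. For a profile $a$ with $q=\sum_la_l$ occupied sectors, define
$$
\mathrm{EP}_{\alpha,\gamma,s}(a)=(1-s)^\gamma\prod_{p=0}^{q-1}(\gamma+p\alpha)\prod_{l\ge1}\frac{(w_\alpha(l)s^l)^{a_l}}{a_l!}. \tag{2.2}
$$
Under this law, the total $\sum_lla_l$ is $\mathrm{NB}(\gamma,s)$. Given the total, the profile follows the Ewens–Pitman sampling formula with parameters $(\alpha,\gamma)$.

**Theorem 2.5.** *Assume (A2).*

1. *Assume (S) and identically distributed losses, with any $k_n\le n$. Let $\alpha^{(n)}$ and $s^{(n)}$ be the common values of $\alpha_j$ and $s_j$. Along every subsequence on which the bounded sequence $(\alpha^{(n)},\bar\gamma_n,s^{(n)})$ converges to $(\alpha,\gamma,s)$,*
$$\big\|\mathcal L(A\mid L_n\ge nx)-\mathrm{EP}_{\alpha,\gamma,s}\big\|_{\rm TV}\to0.$$

2. *Assume (B), with no symmetry. Let $A^*$ be the profile of independent variables $N_j^*\sim\mathrm{NB}(\gamma_j^*,s_j)$. Then*
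$$\big\|\mathcal L(A\mid L_n\ge nx)-\mathcal L(A^*)\big\|_{\rm TV}\to0.$$
*If also $s_j\equiv s$, $\min_jn_j=n^{1-o(1)}$ and $\max_jg_j\to0$, then $\mathcal L(A^*)$ may be replaced by the Ewens law $\mathrm{EP}_{0,\mathrm{Cap}_n,s}$.*

**Remark 2.3 (Few defaults).** Changing the signs of $V$ and $\epsilon$ exchanges defaults and survivors, and preserves (A1), (A2) and (S). So (4.6) below also describes the opposite end of the distribution. Under these three conditions, given that exactly $d$ obligors default, their partition into sectors is asymptotically Ewens–Pitman.

The next result computes the parameters in a basic example. It shows that every $\alpha\in(0,1]$ occurs.

**Proposition 2.1.** *Let $V_j=\mu_0+\rho Z_0+\sigma Z_j$, with $\mu_0\in\mathbb R$ and $\rho,\sigma>0$ fixed. Suppose that the sectors have equal sizes and that $\log k_n/\log n\to\kappa\in(0,1]$. Then $\alpha^{(n)}\to\alpha$, $\bar\gamma_n\to\gamma$ and $\pi_n=n^{-\beta+o(1)}$, where*
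$$
\alpha=\min\Big\{1,\frac1\sigma\sqrt{\frac{\kappa}{1-\kappa}}\Big\},\qquad \gamma=\frac{1+\sigma^2\alpha}{\rho^2},\qquad \beta=\frac{(1+\sigma^2\alpha)^2}{\rho^2(1+\sigma^2\alpha^2)}.
$$
*For losses whose laws may depend on the sector,*
$$
\mathbf P(L_n\ge nx)\sim B_n\,\pi_n\Big(\frac1k\sum_j(1-s_j)^\alpha\Big)^{-\gamma/\alpha}. \tag{2.3}
$$

**Remark 2.4 (Optimality of the range in (B)).** In this example the $\gamma_j^*$ are all equal, so (2.1) would involve the numbers $1-s_j$ only through their geometric mean. By (2.3), the correct quantity is their power mean of order $\alpha>0$. Thus (2.1) fails in general for $k_n=n^{\kappa+o(1)}$, for every $\kappa\in(0,1)$. At $\kappa=\sigma^2/(1+\sigma^2)$ the mean becomes arithmetic, and survivors stop sharing sectors.

### 2.4 A continuum of loadings

Let $(V(t))_{t\in T}$ be a fixed Gaussian field with continuous paths on a compact metric space. Assume that its covariance satisfies $\Sigma(t,t')>0$, and that $\iint\Sigma\,d\eta\,d\eta>0$ for every nonzero finite signed measure $\eta$. Define $\mathrm{Cap}$ and $g$ as before, minimizing over probability measures on $T$.

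Take $k=n$ and $V_i=V(t_i)$. Assume that $n^{-1}\sum_i\delta_{t_i}$ converges weakly to a measure with full support.

**Theorem 2.6.** *In this setting, let $x$ be fixed and let the losses have one fixed law. Then*
$$\mathbf P(L_n\ge nx)\sim B_n\pi_n(1-s)^{-\mathrm{Cap}}.$$
*Moreover, for every continuous $f:T\to[0,1]$,*
$$
\mathbf E\Big[\prod_{i\in S}f(t_i)\Bigm|L_n\ge nx\Big]\to\exp\Big(-\int_T\log\frac{1-sf}{1-s}\,dg\Big).
$$

The limit is the generating functional of a Cox process directed by a gamma random measure. Equivalently, $\sum_{i\in S}\delta_{t_i}$ converges in law to a sample of size $\mathrm{NB}(\mathrm{Cap},s)$ from the Dirichlet process with parameter $g$ (Ferguson, 1973). The limit does not depend on the limiting distribution of the $t_i$. If $g$ has no atoms, the survivors gather in shrinking clusters whose sizes follow the Ewens formula.

## 3 Preliminary results

This section uses only (A1), and $n$ is taken large. A *factor variable* is an affine function of $Z$, and a *factor event* is an event determined by $Z$. We use four standard facts.

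**(G1)** The functions $\log\Pi_n$ and $\log\Omega_n$ are concave (Prékopa, 1973).

**(G2)** A standard Gaussian measure reweighted by a log-concave function satisfies $\mathrm{Var}f\le\mathbf E|\nabla f|^2$ (Brascamp and Lieb, 1976). Both $\Phi$ and $\bar\Phi$ are log-concave. Hence, for a factor variable $\eta$, a 1-Lipschitz function $f$ and sets of obligors $F\subset R$,
$$\mathrm{Var}\big(f(\eta)\mid S\cap R=F\big)\le\mathrm{Var}\,\eta.$$
For the factors, conditioning on $N=e_j$ is the same as conditioning on $S=\{i\}$ for some $i\in I_j$.

**(G3)** For a centered Gaussian variable $\eta$ and any event $E$, Jensen's inequality applied to the exponential moments gives
$$\mathbf E[\eta\mid E]\le\sqrt{2\,\mathrm{Var}\,\eta\,\log(1/\mathbf P(E))}.$$
The same bound holds for $|\eta|$, with $2/\mathbf P(E)$ inside the logarithm.

**(G4)** The function $r$ is convex, with $0<r'<1$ and $y<r(y)\le y^++1$ (Sampford, 1953). Also $(\log\Phi)'(y)=r(-y)$ and $(\log\bar\Phi)'(y)=-r(y)$.

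It is essential that part (ii) of the first proposition holds for all large subportfolios.

**Proposition 3.1.**

(i) *$\mathbf P(\min_jV_j\ge2u)\ge n^{-C}$ and $\pi_n\ge n^{-C}$.*

(ii) *For every set $R$ of at least $\sqrt n$ obligors and every $i\in R$,*
$$\mathbf E[r(V_i)\mid S\cap R=\{i\}]\ge cu,\qquad \mathbf P(|S\cap R|=1)\le C\,\mathbf P(S\cap R=\emptyset).$$

(iii) *$cu\le\tau_j\le Cu$, $\ \gamma_j\ge n^{-C}$, $\ c\le\bar\gamma_n\le C$, and $\pi_n\le n^{-c}$.*

*Proof.* (i) Regress $V$ on $V_1$. The regression coefficients are at least $K^{-2}$. The residuals are independent of $V_1$, and with probability tending to one they are all bounded in absolute value by $2\sqrt K u$. So it suffices that $V_1\ge Cu$, which has probability at least $n^{-C}$. Given $\min_jV_j\ge2u$, all obligors default with probability tending to one.

(ii) Let $\mathbf E'$ denote expectation given $S\cap R=\{i\}$. Put $\tau=\mathbf E'r(V_i)$ and $\Xi=\sum_{i'\in R\setminus\{i\}}\mathbf E'r(-V_{i'})$. Gaussian integration by parts gives
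$$
\mathbf E'V_l=\mu_l+\sum_{i'\in R\setminus\{i\}}\Sigma_{li'}\,\mathbf E'r(-V_{i'})-\Sigma_{li}\,\tau. \tag{3.1}
$$
In particular, $\mathbf E'V_l\le K+K\Xi$ for every $l$. By (G4) and Jensen's inequality,
$$\Xi\ge(\sqrt n-1)\,r(-K-K\Xi)\ge(\sqrt n-1)\,\varphi(K+K\Xi).$$
If $K+K\Xi\le u/2$, the right side is at least $cn^{1/4}$, which is impossible. Hence $\Xi\ge cu$. Taking $l=i$ in (3.1), we get
$$\tau\ge\mathbf E'V_i\ge-K+\Xi/K-K\tau,$$
and so $\tau\ge cu$.

For the second bound, another integration by parts gives
$$
\mathbf E[V_1-\mu_1;\,S\cap R=\emptyset]=\sum_{i\in R}\Sigma_{1i}\,\mathbf E[r(V_i);\,S\cap R=\{i\}]. \tag{3.2}
$$
The right side is at least $cu\,\mathbf P(|S\cap R|=1)$. By (i) and (G3), the left side is at most $Cu\,\mathbf P(S\cap R=\emptyset)$.

(iii) Applying (ii) to the whole portfolio gives $\tau_j\ge cu$ and $\bar\gamma_n\le C$. By (G3) and Markov's inequality, $\mathbf P(V_j\le Cu\mid S=\emptyset)\ge\frac12$. Therefore
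$$\gamma_j=n_j\,\mathbf E[\bar\Phi(V_j)/\Phi(V_j)\mid S=\emptyset]\ge n^{-C},$$
and (G3) then gives $\tau_j\le Cu$.

The argument for $\Xi\ge cu$ also applies under the conditioning $S=\emptyset$. It gives
$$\sum_j\gamma_j\tau_j=\sum_i\mathbf E[r(-V_i)\mid S=\emptyset]\ge cu.$$
Thus $\bar\gamma_n\ge c$. Finally, (3.2) gives $\mathbf E[V_1-\mu_1\mid S=\emptyset]\ge cu$, and (G3) yields $\pi_n\le n^{-c}$. ∎

**Proposition 3.2 (Random thinning).** *For each fixed $z\in(0,1)$ and large $n$, we have $\mathbf Ez^{|S|}\le(1-z)^{-C}\pi_n$. Consequently, $\mathbf P(|S|\le d)=O(\pi_n)$ for each $d$, and for each $p\ge0$,*
$$
\lim_{d\to\infty}\limsup_{n\to\infty}\ \pi_n^{-1}\,\mathbf E\big[(1+|S|)^pz^{|S|};\,|S|>d\big]=0. \tag{3.3}
$$

*Proof.* Let $G(y)=\mathbf Ey^{|S|}$ for $0\le y\le z$. Form a random set $R$ by including each obligor independently with probability $1-y$. Then
$$\mathbf P(S\cap R=\emptyset)=G(y),\qquad \mathbf P(|S\cap R|=1)=(1-y)G'(y).$$
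Also $\mathbf P(|R|<\sqrt n)\le e^{-cn}\le\pi_n\le G(y)$. Applying Proposition 3.1(ii) conditionally on $R$, we obtain $(1-y)G'(y)\le(C+1)G(y)$. Integrating from $G(0)=\pi_n$ proves the first claim. Applying it with a larger value of $z$ gives (3.3). ∎

Call a sequence of events $E_n$ *negligible* if $\mathbf P(E_n,\,|S|\le d)=o(\pi_n)$ for every $d$. The next result passes from zero or one survivor to any bounded number of survivors. Put $\bar p_i=\bar\Phi(V_i)$ and $H=\sum_i\bar p_i$.

**Proposition 3.3.** *The following events are negligible:*

(i) *$\{H>M_n\}$, when $M_n\to\infty$;*

(ii) *a factor event $D$ with $\mathbf P(D\mid S=\emptyset)\to0$;*

(iii) *$\bigcup_j(D_j\cap\{N_j\ge1\})$, for factor events $D_j$ with $\sum_j\gamma_j\,\mathbf P(D_j\mid N=e_j)\to0$.*

*Proof.* We have $1-\bar p_i/2\le(1-\bar p_i/4)e^{-\bar p_i/4}$. Conditioning on $Z$ and using Proposition 3.2 gives
$$
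\mathbf E[2^{-|S|};\,H>M]\le e^{-M/4}\,\mathbf E(3/4)^{|S|}\le Ce^{-M/4}\pi_n. \tag{3.4}
$$
This proves (i).

We next show that $\{\min_jV_j<0\}$ is negligible. For $|R|\ge\sqrt n$, Proposition 3.1(ii), (G2) and Chebyshev's inequality give
$$\mathbf P(V_i<0\mid S\cap R=\{i\})\le Cu^{-2}.$$
Multiply by $\mathbf P(S\cap R=\{i\})$, sum over $i\in R$, and average over a uniformly random subset $R$. This yields
$$\sum_i\mathbf E[2^{-|S|};\,i\in S,\,V_i<0]\le Cu^{-2}\,\mathbf E2^{-|S|}+e^{-cn}=o(\pi_n).$$
On the event $V_i<0$,
$$\mathbf E[2^{-|S|}\mathbf 1_{\{i\in S\}}\mid Z]=\frac{\bar p_i}{2-\bar p_i}\,\mathbf E[2^{-|S|}\mid Z]\ge\frac13\,\mathbf E[2^{-|S|}\mid Z].$$
Hence $\mathbf E[2^{-|S|};\,\min_jV_j<0]=o(\pi_n)$, as required.

On $E_M=\{\min_jV_j\ge0,\ H\le M\}$ we have $\prod_i(1-\bar p_i)\ge e^{-2M}$. So on this event,
$$1\le e^{2M}\,\mathbf P(S=\emptyset\mid Z),\qquad \mathbf P(N_j\ge1\mid Z)\le e^{2M}\,\mathbf P(N=e_j\mid Z).$$
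The events in (ii) and (iii) therefore meet $E_M$ in probability $o(\pi_n)$. Letting $M\to\infty$ and using (3.4) completes the proof. ∎

We now compare the generating function $G_n(z)=\mathbf E\prod_jz_j^{N_j}$ with an orthant probability.

**Proposition 3.4.**

(i) *Fix $z_*<1$. Suppose that $z\in[0,z_*]^k$, that $0\le h_j\le C/u$, and that $\sum_j\gamma_j|\tau_jh_j+\log(1-z_j)|\to0$. Then $G_n(z)=\Pi_n(h)+o(\pi_n)$.*

(ii) *For every $h\in\mathbb R^k$, we have $\log(\Pi_n(h)/\pi_n)\le\sum_j\gamma_j\tau_jh_j$. If $h_j=\mathrm{Cov}(V_j,\eta)$ for a centered factor variable $\eta$, then also*
$$\log(\Pi_n(h)/\pi_n)\ge\sum_j\gamma_j\tau_jh_j-\tfrac12\mathrm{Var}\,\eta.$$

*Proof.* (i) Conditioning on $V$ and $S$ gives
$$\Pi_n(h)=\mathbf E\prod_{i\in S}\hat z_i,\qquad \hat z_i=1-\exp\Big(-\int_0^{h_i}r(V_i+y)\,dy\Big).$$
For a large constant $C_1$, the event $\max_jV_j>C_1u$ has probability $o(\pi_n)$. Outside it, all $\hat z_i$ are bounded away from one. By (3.3), it therefore suffices to compare $\prod_{i\in S}\hat z_i$ with $\prod_{i\in S}z_i$ on $\{|S|\le d\}$, for fixed $d$.

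Fix $\delta>0$ and let $D_j=\{|h_jr(V_j)+\log(1-z_j)|>\delta\}$. By (G2),
$$\sum_j\gamma_j\,\mathbf P(D_j\mid N=e_j)\le\delta^{-1}\sum_j\gamma_j\big(\sqrt K\,h_j+|\tau_jh_j+\log(1-z_j)|\big)\to0.$$
By Proposition 3.3(iii), outside a negligible event every survivor satisfies $|\hat z_i-z_i|\le\delta+h_i^2$. Since $\mathbf P(|S|\le d)=O(\pi_n)$ and $\delta$ is arbitrary, (i) follows.

(ii) Differentiation gives $\partial_j\Pi_n(0)=\gamma_j\tau_j\pi_n$, so the upper bound follows from (G1). For the lower bound, the Cameron–Martin formula gives
$$\Pi_n(h)=\mathbf E[e^{\eta-\mathrm{Var}\,\eta/2};\,S=\emptyset].$$
Integration by parts gives $\mathbf E[\eta\mid S=\emptyset]=\sum_j\gamma_j\tau_jh_j$. Now apply Jensen's inequality. ∎

## 4 Proofs

### 4.1 Proof of Theorems 2.1 and 2.3

Let $\tilde{\mathbf E}$ denote expectation under $\bigotimes_i\tilde P_i$. For a set $F$ of obligors, put
$$T_F=\sum_{i\notin F}(U_i-\tilde{\mathbf E}U_i),\qquad m_F=\sum_{i\in F}\tilde{\mathbf E}U_i,$$
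$$Q_n(F,y)=\theta_n\sigma_n\sqrt{2\pi n}\ \tilde{\mathbf E}\big[e^{-\theta_n(T_F+y)};\,T_F+y\ge0\big].$$
The following form of the Bahadur–Rao estimate is proved in Appendix A.

**Lemma 4.1.** *We have $Q_n(F,y)\le C(1+|F|)$ for all $F$ and $y$. If $|F_n|=o(n)$ and $y_n=o(\sqrt n)$, then $Q_n(F_n,y_n)\to1$.*

The losses are independent of $S$, so a change of measure gives
$$
\mathbf P(S=F,\ L_n\ge nx)=B_n\,Q_n(F,-m_F)\,\mathbf P(S=F)\prod_{i\in F}s_i.
$$
Write $\mathbf s=(s_j)$. Proposition 3.2 gives $\pi_n\le G_n(\mathbf s)\le C\pi_n$. By Lemma 4.1 and (3.3),
$$
\mathbf P(L_n\ge nx)\sim B_nG_n(\mathbf s),\qquad \sum_F\Big|\mathbf P_n^x(S=F)-\frac{\mathbf P(S=F)\prod_{i\in F}s_i}{G_n(\mathbf s)}\Big|\to0. \tag{4.1}
$$
Theorem 2.1 now follows from Propositions 3.1 and 3.4(i).

Under (S), the $\tau_j$ have a common value $\tau$. Also, $\bar V=k^{-1}\sum_j(V_j-\mu_j)$ satisfies $\mathrm{Cov}(V_j,\bar V)=\mathrm{Var}\,\bar V\ge K^{-1}$ for every $j$. For a scalar $z$, apply Proposition 3.4 with
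$$h_j\equiv-\tau^{-1}\log(1-z),\qquad \eta=h_1\bar V/\mathrm{Var}\,\bar V.$$
Since $\mathrm{Var}\,\eta=O(u^{-2})$, we obtain
$$
\mathbf Ez^{|S|}=\pi_n\big((1-z)^{-\bar\gamma_n}+o(1)\big), \tag{4.2}
$$
uniformly on compact subsets of $[0,1)$. Together with (4.1), this proves Theorem 2.3. ∎

### 4.2 Proof of Theorem 2.2

Set $\nu_j=u_j\gamma_j^*\ge0$. Integration by parts gives
$$
\Sigma\nu=\mathbf E[V-\mu\mid V\ge\mathbf u]. \tag{4.3}
$$
Under (B) we have $cu\le u_j\le u$, so $\Omega_n(\mathbf u)\ge n^{-C}$ by Proposition 3.1(i). Then (A1), (G3) and (4.3) give $\sum_j\nu_j\le Cu$ and $\sum_j\gamma_j^*\le C$.

We need to linearize $\log\Omega_n$ for arbitrary perturbations of size $1/u$ in each coordinate. The Cameron–Martin formula would leave an error of order $k/u^2$. The next lemma, proved in Appendix B, reduces the dependence on $k$ to a factor $\sqrt{\log k}$.

**Lemma 4.2.** *Assume (A2), and let $R=1+\sqrt{2\log k}$. For every $\Delta\in\mathbb R^k$,*
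$$0\le\log\Omega_n(\mathbf u)-\nu\cdot\Delta-\log\Omega_n(\mathbf u+\Delta)\le CR\sum_j\Big(\nu_j+\frac1k\Big)\Delta_j^2\,e^{\sqrt KR|\Delta_j|}.$$

Let $z\in[0,s_*]^k$. Take independent variables $M_j\in[-\infty,\infty)$ with
$$\mathbf P(M_j\le y)=\big(1-(1-z_j)\bar\Phi(y)\big)^{n_j}.$$
Then $G_n(z)=\mathbf E\,\Omega_n(M)$. Put $\Delta_j=\max(M_j-u_j,-1)$ and $W_j=u_j\Delta_j\ge-u_j$. Since $r(y)>y$,
$$\mathbf P(W_j>y)\le e^{-y}\quad(y\ge0),\qquad \mathbf P(W_j\le-y)\le\exp\big(-(1-s_*)e^{y/2}\big)\quad(0\le y\le u_j).$$
The second bound at $y=u_j$ shows that $G_n(z)=\mathbf E\,\Omega_n(\mathbf u+\Delta)+o(\pi_n)$.

For each $y$, we have $\mathbf P(W_j\le y)-\exp(-(1-z_j)e^{-y})\to0$, uniformly in $j$ and $z$. With the tail bounds, this shows that the function
$$a\mapsto\log\mathbf Ee^{-aW_j}-\log\big(\Gamma(1+a)(1-z_j)^{-a}\big)$$
has a derivative that tends to zero uniformly in $j$, $z$ and $a\in[0,C]$. The function vanishes at $a=0$. Since $\sum_j\gamma_j^*\le C$, it follows that
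$$\mathbf Ee^{-\nu\cdot\Delta}\sim\prod_j\Gamma(1+\gamma_j^*)(1-z_j)^{-\gamma_j^*}.$$

The first inequality of Lemma 4.2 gives $\mathbf E\,\Omega_n(\mathbf u+\Delta)\le\Omega_n(\mathbf u)\,\mathbf Ee^{-\nu\cdot\Delta}$. For the lower bound, tilt the law of $\Delta$ by $e^{-\nu\cdot\Delta}$. The coordinates remain independent. As $R=o(u)$, the tail bounds show that the tilted mean of $\Delta_j^2e^{\sqrt KR|\Delta_j|}$ is at most $Cu^{-2}$. Lemma 4.2 and Jensen's inequality then give
$$\mathbf E\,\Omega_n(\mathbf u+\Delta)\ge e^{-CR/u}\,\Omega_n(\mathbf u)\,\mathbf Ee^{-\nu\cdot\Delta}.$$
Since $G_n(z)\ge\pi_n$, we conclude that, uniformly in $z\in[0,s_*]^k$,
$$
G_n(z)\sim\Omega_n(\mathbf u)\prod_j\Gamma(1+\gamma_j^*)(1-z_j)^{-\gamma_j^*}. \tag{4.4}
$$
With (4.1), this proves (2.1).

Now suppose that $\min_jn_j=n^{1-o(1)}$, so that $u_j/u\to1$ uniformly. Regress $V$ on $\eta=g\cdot(V-\mu)/\mathrm{Cap}_n$, which has variance $1/\mathrm{Cap}_n$. The coefficients are $(\Sigma g)_j\ge1$. The residuals are independent of $\eta$, and their largest absolute value is $o(u)$ in probability. Thus, for fixed $a,\delta>0$ and large $n$,
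$$\tfrac12\,\mathbf P(\eta\ge(a+\delta)u)\le\Omega_n(a\mathbf u)\le\mathbf P(\eta\ge(a-\delta)u).$$
Hence $u^{-2}\log\Omega_n(a\mathbf u)=-\frac12a^2\mathrm{Cap}_n+o(1)$. The left side is concave in $a$, so this relation may be differentiated at $a=1$. This gives $\sum_j\gamma_j^*=\mathrm{Cap}_n+o(1)$.

Apply (G3) to $\nu\cdot(V-\mu)$ and use (4.3). We get $\nu^{\mathsf T}\Sigma\nu\le2\log(1/\Omega_n(\mathbf u))$. All entries of $\nu$ and $\Sigma$ are nonnegative, so $\gamma^{*\mathsf T}\Sigma\gamma^*\le\mathrm{Cap}_n+o(1)$. Since $\Sigma g\ge\mathbf 1$,
$$(\gamma^*-g)^{\mathsf T}\Sigma(\gamma^*-g)\le2\,\mathrm{Cap}_n-2\sum_j\gamma_j^*+o(1)=o(1).$$
Condition (A2) completes the proof. ∎

### 4.3 Proof of Theorem 2.4

**Part 1.** Tightness follows from (4.1) and (3.3). The lower bound on $\mathbf P_n^x(S\ne\emptyset)$ follows from $G_n(\mathbf s)\ge\pi_n(1+\bar\gamma_n/K)$.

Given $S=F$ and $L_n\ge nx$, the density of $(U_i)_{i\in I\setminus F}$ with respect to the tilted product law is
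$$\frac{Q_n(F\cup I,\ y-m_F)}{Q_n(F,-m_F)},\qquad y=\sum_{i\in I\setminus F}(U_i-\tilde{\mathbf E}U_i).$$
Under the tilted law, $y=o(\sqrt n)$ in probability. By Lemma 4.1, the density tends to one in probability along any sequence of sets with $|F|\le d$. Scheffé's lemma gives convergence in total variation.

**Part 2.** Write $p(m)=\mathbf P(N=m)$ and $|m|=\sum_jm_j$. The binomial weights $f_l(y)=\binom{n_j}{l}\bar\Phi(y)^l\Phi(y)^{n_j-l}$ satisfy
$$f_l'=r\cdot\big((l+1)f_{l+1}-lf_l\big).$$
Integration by parts in $V_j$ therefore gives the exact identity
$$
\mathbf E[\zeta_j;\,N=m]=(m_j+1)\,\mathbf E[r(V_j);\,N=m+e_j]-m_j\,\mathbf E[r(V_j);\,N=m].
$$
Taking $m=e_j$ shows that $\alpha_j\le1$. By (A2), $\mathrm{Var}\,\zeta_j\le K$. So (G3) and Proposition 3.1 give $|\alpha_j|\le C$.

We now replace the random coefficients in the identity by constants. Put
$$\mathcal E_j=\tau_j^{-1}\big(|\zeta_j+\alpha_j\tau_j|+|r(V_j)-\tau_j|\big).$$
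By (G2), $\mathbf E[\mathcal E_j\mid N=e_j]\le C/u$. By Proposition 3.3(iii), for each $\delta>0$ the event that some occupied sector has $\mathcal E_j>\delta$ is negligible. Gaussian tail bounds give
$$\mathbf E\big[\max_j\mathcal E_j;\ \max_j\mathcal E_j>C_1\big]=o(\pi_n)$$
for a large constant $C_1$. Hence, for every $d$,
$$\mathbf E\Big[\sum_{j:N_j\ge1}\mathcal E_j;\ |S|\le d\Big]=o(\pi_n).$$
Dividing the exact identity by $\tau_j$ and summing, we obtain
$$\sum_{|m|\le d}\ \sum_{j:m_j\ge1}\big|(m_j+1)\,p(m+e_j)-(m_j-\alpha_j)\,p(m)\big|=o(\pi_n).$$

For $m$ with support $J$, define $\hat p(m)=p(\mathbf 1_J)\prod_{j\in J}w_{\alpha_j}(m_j)$. This function satisfies the recursion exactly, and it equals $p$ on $\{0,1\}^k$. Any other $m$ can be written as $m'+e_j$, where $j$ is the first index with $m_j\ge2$. Each $m'$ arises in this way at most $|m'|$ times. Induction on $d$ therefore gives
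$$
\sum_{|m|\le d}|p(m)-\hat p(m)|=o(\pi_n)\qquad\text{for every }d. \tag{4.5}
$$

We have $0\le w_{\alpha_j}(l)\le Cl^C$ and $s_j\le s_*$. Using (3.3) and (4.5), for every fixed $q$,
$$\sum_{m:\,|\mathrm{supp}\,m|\le q}|p(m)-\hat p(m)|\prod_js_j^{m_j}=o(\pi_n).$$
The redrawing operation preserves supports, is a contraction in $\ell^1$, and leaves the measure $\hat p(m)\prod_js_j^{m_j}$ invariant. Part 2 now follows from (4.1) and tightness. ∎

### 4.4 Proof of Theorem 2.5

**Part 1.** Let $P_q^{(n)}=\pi_n^{-1}\sum_{|J|=q}p(\mathbf 1_J)$, which is bounded for each $q$. Pass to a further subsequence on which $P_q^{(n)}\to P_q$ for all $q$. By (4.5), a profile $a$ with $q$ occupied sectors satisfies
$$\frac{\mathbf P(A=a)}{\pi_n}\to q!\,P_q\prod_l\frac{w_\alpha(l)^{a_l}}{a_l!}.$$
Set
$$\psi_\alpha(z)=\sum_{l\ge1}w_\alpha(l)z^l=\frac{1-(1-z)^\alpha}{\alpha},\qquad \psi_0(z)=-\log(1-z).$$
Summing over the profiles of total size $d$ shows that $\mathbf P(|S|=d)/\pi_n$ converges to the coefficient of $z^d$ in the formal series $\sum_qP_q\psi_\alpha(z)^q$. By (4.2) and the continuity theorem for generating functions, the same ratio converges to $(\gamma)_d/d!$. Thus
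$$\sum_qP_q\,\psi_\alpha(z)^q=(1-z)^{-\gamma}=(1-\alpha\psi_\alpha(z))^{-\gamma/\alpha},$$
where the last expression means $e^{\gamma\psi_0(z)}$ if $\alpha=0$.

Since $\psi_\alpha(z)=z+O(z^2)$, this identity determines the $P_q$. It gives $q!\,P_q=\prod_{p<q}(\gamma+p\alpha)$. These values do not depend on the further subsequence, so
$$
\frac{\mathbf P(A=a)}{\pi_n}\to\prod_{p=0}^{q-1}(\gamma+p\alpha)\prod_l\frac{w_\alpha(l)^{a_l}}{a_l!}. \tag{4.6}
$$
By (4.1) and (4.2), $\mathbf P_n^x(A=a)\to\mathrm{EP}_{\alpha,\gamma,s}(a)$ for every $a$. Tightness shows that the limit is a probability law and that the convergence holds in total variation.

**Part 2.** Let $\omega_1,\omega_2,\dots$ be i.i.d. variables in $[0,1]$, and put $f(l)=\mathbf E\omega_1^l$. Apply (4.4) with $z_j=s_j\omega_j$ and average over the $\omega_j$. Together with (4.1), this gives
$$\mathbf E\Big[\prod_lf(l)^{A_l}\Bigm|L_n\ge nx\Big]=\mathbf E\prod_j\Big(\frac{1-s_j}{1-s_j\omega_j}\Big)^{\gamma_j^*}+o(1)=\mathbf E\prod_lf(l)^{A_l^*}+o(1).$$

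The functions $a\mapsto\prod_lf(l)^{a_l}$ are bounded, include the constant one, and are closed under multiplication. They also separate profiles. Indeed, the choice $f(l)=(1+y^l)/2$ gives the polynomial $2^{-q}\prod_l(1+y^l)^{a_l}$ in $y$, which determines $a$.

By the functional monotone class theorem, these functions determine probability laws on the countable set of profiles. Both sequences of laws are tight. So their limits agree along every subsequence on which both converge, and their total variation distance tends to zero.

Under the additional assumptions, Theorem 2.2 gives $\max_j\gamma_j^*\to0$ and $\sum_j\gamma_j^*=\mathrm{Cap}_n+o(1)$. For fixed $l\ge1$, we have $\mathbf P(N_j^*=l)\sim\gamma_j^*s^l/l$ uniformly in $j$. By the Poisson limit theorem, the $A_l^*$ are asymptotically independent Poisson variables with means $\mathrm{Cap}_n\,s^l/l$. This is the law (2.2) with $\alpha=0$. ∎

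### 4.5 Proof of Proposition 2.1

Conditions (A1), (A2) and (S) hold. Let $M=\max_j\max_{i\in I_j}(\epsilon_i-\sigma Z_j)$, so that $\pi_n=\mathbf P(\mu_0+\rho Z_0\ge M)$. We first repeat the usual computation of the maximum of a two-level random energy model. Define
$$\mathcal D_\delta=\{(y_1,y_2):\ y_2^2\le\kappa+\delta,\ \ y_1^2+y_2^2\le1+\delta\}.$$
On $\mathcal D_0$, the function $y_1+\sigma y_2$ attains its maximum $m_*$ only at
$$(y_1^*,y_2^*)=(\sqrt{1-\kappa'},\sqrt{\kappa'}),\qquad \kappa'=\min\{\kappa,\ \sigma^2/(1+\sigma^2)\}.$$

Let $E_\delta$ be the event that $(\epsilon_i,-Z_j)/u\notin\mathcal D_\delta$ for some $j$ and some $i\in I_j$. A union bound gives $\mathbf P(E_\delta)\le n^{-\delta+o(1)}$.

In the other direction, put $(y_1,y_2)=(1-\delta)(y_1^*,y_2^*)$. The expected number of sectors with $-Z_j\ge y_2u$ and $\max_{i\in I_j}\epsilon_i\ge y_1u$ is
$$n^{\min(\kappa-y_2^2,\ 1-y_1^2-y_2^2)+o(1)}\ge n^c.$$
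These events are independent across sectors, so $\mathbf P(M<(1-\delta)m_*u)\le\exp(-n^c)$.

Since $M$ is independent of $Z_0$, the two bounds give $\pi_n=n^{-m_*^2/\rho^2+o(1)}$. They also show that $\rho Z_0/u\to m_*$ in probability given $S=\emptyset$. By Proposition 3.3(ii), the event $\{|\rho Z_0/u-m_*|>\delta'\}$ is negligible for every $\delta'>0$. When $\delta'$ is small compared with $\delta$, independence gives
$$\mathbf P\big(E_\delta,\ \rho Z_0\ge(m_*-\delta')u\big)=o(\pi_n).$$
Hence $E_\delta$ is negligible.

Now condition on $|S|=1$, an event of probability at least $c\pi_n$. The survivor $i\in I_j$ satisfies $\epsilon_i-\sigma Z_j>\mu_0+\rho Z_0$. Uniqueness of the maximizer forces $-Z_j/u\to y_2^*$, and hence $V_j/u\to y_1^*$, in probability. By symmetry, these limits also hold given $N=e_j$.

All the conditioning events have probability at least $n^{-C}$, so Gaussian tail bounds give convergence of the means. In particular, the common value $\tau$ of the $\tau_j$ satisfies $\tau/u\to y_1^*$. Finally, $\mathbf E[Z_j\mid V]=\sigma\zeta_j$, and integration by parts gives $\mathbf E[Z_0\mid S=\emptyset]=\rho\bar\gamma_n\tau$. Therefore
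$$\alpha^{(n)}\to\frac{y_2^*}{\sigma y_1^*},\qquad \bar\gamma_n\to\frac{m_*}{\rho^2y_1^*},\qquad \beta=\frac{m_*^2}{\rho^2}.$$
These are the stated values.

It remains to prove (2.3). Given $A$, the occupied sectors are a uniform sample without replacement. Since $k\to\infty$, sampling with replacement changes the contribution of each profile to $G_n(\mathbf s)/\pi_n$ by $o(1)$. By (4.6) and (3.3),
$$\frac{G_n(\mathbf s)}{\pi_n}=\sum_{q\ge0}\frac{\prod_{p<q}(\gamma+p\alpha)}{q!}\Big(\frac1k\sum_j\psi_\alpha(s_j)\Big)^q+o(1).$$
Here the expansion of the series in powers of the $s_j$ is dominated by that of $(1-s_*)^{-\gamma}$. The series sums to $\big(k^{-1}\sum_j(1-s_j)^\alpha\big)^{-\gamma/\alpha}$, and (4.1) completes the proof. ∎

### 4.6 Proof of Theorem 2.6

Condition (A1) holds by continuity and compactness. Put $g_n=\sum_i\gamma_i\delta_{t_i}$.

**Step 1: the field is near the level $u$ at each survivor.** Fix $\delta\in(0,\frac12)$. First,
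$$\sum_i\mathbf P\big(S=\{i\},\ V_i>(1+\delta)u\big)\le2n\,\bar\Phi((1+\delta)u)\,\pi_n=o(\pi_n).$$

Next, let $O_\varrho$ be the largest value of $|V(t)-V(t')|$ over pairs at distance at most $\varrho$. Let $\sigma_\varrho^2$ be a positive bound on the variances of these increments, chosen so that $\sigma_\varrho\to0$ as $\varrho\to0$. The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) gives
$$\mathbf P(O_\varrho>\delta u)\le2\exp\big(-(\delta u-C)^2/2\sigma_\varrho^2\big).$$
This is $o(\pi_n)$ for a small fixed $\varrho$.

Every ball of radius $\varrho$ contains at least $cn$ of the points $t_i$. If $O_\varrho\le\delta u$ and $\min_TV<(1-2\delta)u$, it follows that $H\ge cn\bar\Phi((1-\delta)u)\to\infty$. By Proposition 3.3(i), the event $\{\min_TV<(1-2\delta)u\}$ is negligible. Consequently,
$$
\sum_i\gamma_i\,\mathbf P\big(|V_i/u-1|>2\delta\bigm|S=\{i\}\big)\to0. \tag{4.7}
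$$
Given $S=\{i\}$, the variable $r(V_i)$ has mean $\tau_i\le Cu$ and variance at most $K$. So (4.7) and (G4) imply
$$
\sum_i\gamma_i\,|\tau_i/u-1|\to0. \tag{4.8}
$$

**Step 2: $g_n$ converges weakly to $g$.** Let $g'$ be a subsequential weak limit of $g_n$, and put $\psi=\int\Sigma(\cdot,t')\,g'(dt')$. Integration by parts gives
$$\mathbf E[V(t)\mid S=\emptyset]=\mathbf EV(t)+\sum_i\Sigma(t,t_i)\gamma_i\tau_i.$$
By (4.8), this equals $u(\psi(t)+o(1))$ along the subsequence. Apply (G2) on a finite net and use the bound on $O_\varrho$. This shows that $\|V/u-\psi\|_\infty\to0$ in probability given $S=\emptyset$.

By Proposition 3.3(ii), the events $\{\|V/u-\psi\|_\infty>\delta\}$ are negligible. Step 1 now implies that $\psi\ge1$ on $T$, and (4.7) implies that $\psi=1$ almost everywhere for $g'$.

The potential of $g$ has the same two properties. So the mutual energy $\iint\Sigma\,dg\,dg'$ is at least $\max\{g(T),g'(T)\}$, and
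$$\iint\Sigma\,d(g-g')\,d(g-g')=g(T)+g'(T)-2\iint\Sigma\,dg\,dg'\le0.$$
Hence $g'=g$.

**Step 3: the generating functional.** Put $\phi=-\log(1-sf)$, and identify functions on $T$ with their values at the $t_i$. By (4.8) and Proposition 3.4(i),
$$G_n(sf)=\Pi_n(\phi/u)+o(\pi_n).$$
The upper bound in Proposition 3.4(ii) gives $\limsup_n\log(\Pi_n(\phi/u)/\pi_n)\le\int\phi\,dg$.

Let $\phi'\le\phi$ be a finite linear combination of the functions $\Sigma(\cdot,t)$. Then $\phi'/u=\mathrm{Cov}(V,\eta)$ for some $\eta$ with $\mathrm{Var}\,\eta=O(u^{-2})$. Monotonicity of $\Pi_n$ and the lower bound in Proposition 3.4(ii) give
$$\liminf_n\log(\Pi_n(\phi/u)/\pi_n)\ge\int\phi'\,dg.$$
Such combinations are dense in $C(T)$, because a signed measure annihilating them has zero energy. Therefore $G_n(sf)/\pi_n\to\exp\int\phi\,dg$. Both assertions now follow from (4.1). ∎

## 5 Concluding Remarks

In the models studied here, dependence affects a large loss through the probability of complete default and through a tight set of survivors. The first depends on the details of the covariance. For the second we have found common limit laws: Ewens–Pitman partitions under symmetry, and a Dirichlet process for a fixed continuous field.

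We do not evaluate $\pi_n$ or $\Omega_n(\mathbf u)$ in closed form for a general covariance. Even for a fixed process, such probabilities depend on small-deviation properties of the paths (Dębicki et al., 2026). When there are polynomially many sectors and no symmetry, Theorems 2.1 and 2.4 apply, but they do not identify the law of the set of occupied sectors. Our proofs use Gaussian factors and uniformly positive correlations. Corresponding results for the heavy-tailed and bounded factors considered by Deng et al. (2025) remain open.

## Appendix A. Proof of Lemma 4.1

Let $\chi_i$ be the characteristic function of $\tilde P_i$. Since $U_i\ge0$, the measure $\tilde P_i$ dominates $s_i$ times the law of $U_i$. Hence
$$|\chi_i(\omega)|\le1-s_i\big(1-|\mathbf Ee^{\mathrm i\omega U_i}|\big).$$
So the tilted laws are uniformly nonlattice, and their variances are bounded below. Their third moments are uniformly bounded by (L1) and (L2). It follows that for each $M$ there is $c>0$ with $|\chi_i(\omega)|\le e^{-c\omega^2}$ for $|\omega|\le M$.

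By the Berry–Esseen theorem, the tilted probability that $T_F$ lies in any given unit interval is at most $C(n-|F|+1)^{-1/2}$. Summing over unit intervals gives
$$Q_n(F,y)\le C\sqrt{n/(n-|F|+1)}\le C(1+|F|).$$

Now let $|F_n|=o(n)$ and $y_n=o(\sqrt n)$. Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, Lyapunov's central limit theorem and dominated convergence give
$$\sigma_n\sqrt{2\pi n}\ \tilde{\mathbf E}f(T_{F_n}+y_n)\to\int f.$$
Convergence for this class of functions implies that the rescaled laws converge vaguely to Lebesgue measure (Breiman, 1968, Chapter 10). By the bound on unit intervals, we may then take $f(y)=\theta_ne^{-\theta_ny}\mathbf 1_{\{y\ge0\}}$, passing to subsequences on which $\theta_n$ converges. This gives $Q_n(F_n,y_n)\to1$. ∎

## Appendix B. Proof of Lemma 4.2

The first inequality is (G1). For the second, let $f=\log\Phi$ and $\chi(y)=\varphi(\min(y^+,R))$. We claim that
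$$
|f''|\le4R\chi,\qquad \chi\le f'+\varphi(R),\qquad \log\chi\text{ is }R\text{-Lipschitz}. \tag{B.1}
$$

For $y\le0$, the first bound follows from $|f''|\le1\le4\varphi(0)$. For $y\ge0$,
$$|f''(y)|=f'(y)\big(y+f'(y)\big)\le2(y+1)\varphi(y).$$
The right side is at most $4R\varphi(y)$ on $[0,R]$ and is decreasing on $[1,\infty)$, which proves the first bound. The second follows from $f'\ge\varphi$ and from $f'(y)\ge\varphi(0)$ for $y\le0$. The third is immediate.

We have $\varphi(R)\le1/k$. So Taylor's formula and (B.1) give, for all real $y$ and $\delta$,
$$
f(y-\delta)-f(y)\ge-\delta f'(y)-2R\,\delta^2e^{R|\delta|}\big(f'(y)+1/k\big). \tag{B.2}
$$

By (A2), $V$ has the law of $V'+K^{-1/2}\xi$, where $V'$ is Gaussian and $\xi$ is an independent standard Gaussian vector. Put $y_j=\sqrt K(V_j'-u_j)$. Then
$$\Omega_n(\mathbf u+\Delta)=\mathbf E\exp\sum_jf(y_j-\sqrt K\Delta_j).$$
Let $\mathbf E^*$ denote expectation with density $\prod_j\Phi(y_j)/\Omega_n(\mathbf u)$. Differentiating at $\Delta=0$ gives $\nu_j=\sqrt K\,\mathbf E^*f'(y_j)$. By Jensen's inequality,
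$$\log\Omega_n(\mathbf u+\Delta)-\log\Omega_n(\mathbf u)\ge\sum_j\mathbf E^*\big[f(y_j-\sqrt K\Delta_j)-f(y_j)\big].$$
Inserting (B.2) completes the proof. ∎
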